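# The Price of Removing Drift from Estimation of Distribution Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Drift, the loss of diversity caused by finite sampling, is usually regarded as a defect of estimation of distribution algorithms (EDAs). Shapiro (2005) proposed to remove it by imposing detailed balance on the flat landscape, and asked whether this could be done for models which learn dependencies. This paper shows what is lost when drift is removed. Call an EDA drift-free if, on the flat landscape, two strings drawn from its model agree on any $k$ given sites with probability exponentially small in $k$. Consider a sum of $\sqrt L$ random Boolean functions on disjoint blocks of $\sqrt L$ bits. Every drift-free EDA which sees only the ranks of its strings needs $2^{\Omega(\sqrt L)}$ evaluations on this problem, whatever its model, memory and learning rule. UMDA, with selection of the best half and no protection against drift, solves it within $L$ evaluations with probability tending to one.

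The second statement follows from a general scaling law. Take any sum of $m$ Boolean functions on disjoint blocks, each equal to 1 on at least a constant fraction of its inputs. A population of order $(\sqrt m+\log L)\log L$ suffices for UMDA to solve it in polynomial time with high probability, however long the blocks are. We also give unimodal problems which hill-climbing solves in expected time $O(L\log L)$, and on which every rank-based drift-free EDA needs $2^{\Omega(L)}$ evaluations.

**Keywords**

Estimation of distribution algorithms, genetic drift, detailed balance, population sizing, epistasis, NK landscapes, run time analysis.

## 1 Introduction

An estimation of distribution algorithm (EDA) samples strings from a probability model, keeps the better ones, and fits the model to them. Because the sample is finite, the model also learns the sampling noise. Over many generations it loses its diversity, even if the fitness function gives no reason to prefer one string to another. This is drift.

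Shapiro (2005) made the case that drift is a basic defect of these algorithms. It forces the population size of UMDA, the simplest EDA, to depend strongly on the problem. For strings of length $L$, he found that about $\sqrt L$ is needed for one-max and about $2^{L/2}$ for the needle-in-a-haystack. His remedy was a design principle: on a flat landscape, the model should perform an ergodic Markov chain whose stationary distribution is uniform. He implemented this for UMDA by detailed balance, and left open whether the same could be done for models which learn dependencies. Much of the later theory has shared the aim of keeping the model diverse until the fitness function gives a reason to concentrate it.

This paper asks what that aim costs, and gives two results.

The first is a lower bound. It applies to every EDA which uses only the ranks of its strings and whose model stays diverse on the flat landscape, in a sense defined in section 3. When the fitness is a sum of random functions of large sets of sites, such an algorithm does no better than random search, for a time exponential in the size of the sets. Richer models and better structure learning do not help. In particular, the bound covers every rank-based implementation of Shapiro's principle for Bayesian networks which is started from its stationary distribution.

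The second is an upper bound for unprotected UMDA with selection of the best half. Replace each bit of one-max by an arbitrary Boolean function of its own block of bits, with at least a constant fraction of ones. Up to logarithmic factors, a population of the square root of the number of blocks is still sufficient. Thus the one-max scaling law holds for interactions of every order inside the blocks.

Together these give a problem which UMDA solves within $L$ evaluations, and on which all of the algorithms covered by the first result need $2^{\Omega(\sqrt L)}$. On this problem, drift is what makes the search possible.

## 2 Theoretical Background

This section fixes the notation and reviews earlier work. A string is a vector $x\in\{0,1\}^L$, and its fitness $f(x)$ is to be maximised. For a set of sites $B$, the restriction of $x$ to $B$ is written $x_B$. The flat landscape is a constant fitness function.

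We use a broad notion of an EDA. The $t$th string to be evaluated, $x^t$, is drawn from a distribution $P_t$, called the model. Each evaluation receives an independent uniform label, which breaks ties in fitness. The algorithm is *rank-based* if $P_t$ depends only on the earlier strings, their ranking, and the algorithm's own earlier random choices. There is no restriction on the form of the model, on memory, or on computation. A generational algorithm simply keeps $P_t$ fixed while it samples a population. Truncation to a fixed number of strings and tournament selection are both rank-based.

In UMDA the sites are independent, and site $i$ is 1 with probability $\gamma_i$. We write $\sigma_i^2=\gamma_i(1-\gamma_i)$.

**Algorithm 1** UMDA

- Set $\gamma_i=1/2$ for every site $i$.
- Repeat:
  - Draw $2N$ strings independently from the model.
  - Select the best $N$, breaking ties uniformly at random.
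  - Set each $\gamma_i$ to the fraction of selected strings which have a 1 at site $i$.

There are no margins, so a parameter which reaches 0 or 1 stays there. Shapiro (2005) truncates at the mean fitness and then resamples. We truncate at a fixed rank, as most later analyses do.

The harm done by drift is well documented. Shapiro (2006) extended his calculation of the loss of diversity to a class of algorithms with structure learning. Doerr and Zheng (2020) determined the order of the time for a neutral site to reach the boundary in the standard univariate algorithms. For UMDA it is $\Theta(N)$ generations. Witt (2019) proved that a population of order $\sqrt L\log L$ suffices for one-max, by showing that drift is then too weak to take any parameter far in the wrong direction. Krejca and Witt (2020) survey this work.

Several remedies have followed detailed balance. They include corrected sampling (Branke et al., 2007), a bias toward the centre (Friedrich et al., 2016), significance tests (Doerr and Krejca, 2020), and restarting before drift has had time to act (Zheng and Doerr, 2023).

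Much less is known about the benefits of drift. Zheng and Doerr (2023) remarked that no example was known in which it improves the asymptotic performance of an EDA. Florescu et al. (2024) then gave one, in which the compact genetic algorithm gains a nearly linear factor on a dynamic problem. That result compares parameter regimes of a single algorithm.

The observation closest to our upper bound is due to Chen and Yu (2009). Concatenated parity functions had been found difficult for linkage learning (Coffin and Smith, 2007). Chen and Yu showed, by experiment and an approximate model, that the compact genetic algorithm solves them efficiently. The mechanism which we exploit is also known in population genetics, where drift is said to convert epistatic variance into additive variance (Goodnight, 1988). We know of no earlier run time theorem for UMDA which covers arbitrary Boolean blocks, and of no lower bound which covers all of the drift-free algorithms defined below.

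## 3 Search without Drift

### 3.1 Drift-free algorithms

On the flat landscape, each single string produced by UMDA is uniformly distributed, by symmetry. Drift shows itself in pairs of strings, which become more and more alike. This suggests the following definition.

**Definition 1** *An EDA is* drift-free *with constant $\rho<1$ if, on the flat landscape,*

$$
E\sum_{u\in\{0,1\}^B}P_t(x_B=u)^2\;\le\;\rho^{|B|}\tag{1}
$$

*for every time $t$ and every set of sites $B$.*

The left side is the probability that two strings drawn from the current model agree on $B$. Random search has $\rho=1/2$, which is the smallest possible value. In asymptotic statements $\rho$ is independent of $L$, unless stated otherwise.

The condition is weak. It allows a great deal of diversity to be lost, and it concerns the flat landscape only. On any other problem the algorithm may concentrate its model as quickly as it likes.

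### 3.2 Methods which are drift-free

**Proposition 1** *The following algorithms are drift-free. In each case the population sizes are fixed in advance, and in (b) to (d) selection is as in algorithm 1.*

*(a) Any EDA on Bayesian networks with full conditional probability tables whose first model is drawn from a prior which is stationary on the flat landscape. The prior may give any distribution to the structure. Given the structure, it must make the conditional probabilities independent with law $\mathrm{Beta}(a,a)$. Here $\rho=(a+1)/(2a+1)$, which is $2/3$ for the uniform prior.*

*(b) Detailed balance UMDA (Shapiro, 2005), started at $\gamma_i=1/2$, with any even $N$. Here $\rho$ is an absolute constant.*

*(c) UMDA with Bayesian mutation, which replaces each observed frequency $\tilde\gamma_i$ by $(N\tilde\gamma_i+a)/(N+2a)$, where $a>0$. Here $\rho=(1+2a)/(1+4a)$.*

*(d) UMDA restarted on a fixed schedule, in which a run with population size $N\ge2$ lasts at most $bN$ generations. Here $\rho=1-4^{-b}/2$.*

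Proof: For (a), fix the structure and generate two strings site by site, parents first. Expose the parameters of a site only when it is reached. If the strings have the same parent values there, they agree at the site with conditional probability $E[\gamma^2+(1-\gamma)^2]=(a+1)/(2a+1)$. Otherwise they use independent parameters, and agree with probability $1/2$. Multiplying over the sites of $B$ gives (1).

In the other cases the sites evolve independently on the flat landscape, so the left side of (1) is $\prod_{i\in B}(1-2E\sigma_i^2)$. For (b), the required lower bound on $E\sigma_i^2$ is proved in appendix B.

For (c), let $z=E(2\gamma_i-1)^2=1-4E\sigma_i^2$. One generation sends $z$ to $[z+(1-z)/N]/(1+2a/N)^2$. This map preserves the inequality $z\le1/(1+4a)$, which holds initially.

For (d), each generation multiplies $E\sigma_i^2$ by $1-1/N$, and $(1-1/N)^{bN}\ge4^{-b}$. □

Detailed balance with respect to a prior makes that prior stationary. Part (a) therefore covers the extension to structure learning which Shapiro asked for, without our having to know how it would be implemented. Some assumption about the first model is needed, because a stationary distribution says nothing about a long transient. Part (d) is the kind of scheme studied by Zheng and Doerr (2023), with a bounded budget factor.

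### 3.3 Problems which look flat

Let $B_1,\dots,B_m$ be sets of sites, which may overlap, and let

$$
f(x)=\sum_{j=1}^m g_j(x_{B_j}).\tag{2}
$$

We call this a *random table problem* if the values $g_j(u)$, over all $j$ and $u$, are independent and identically distributed. The tables are drawn once, before the run. Examples are the NK landscapes (Kauffman and Weinberger, 1989) and the block model of Perelson and Macken (1995). Probabilities below are taken over both the problem and the run.

**Theorem 1** *Run a rank-based EDA which is drift-free with constant $\rho$ on a random table problem with $|B_j|\ge p$ for all $j$. The algorithm may know the sets $B_j$. Then the sequence of its first $T$ fitness values is within total variation distance*

$$
\tfrac12\,mT^2\rho^{p/2}
$$

*of a sequence of $T$ independent variables, each distributed as the sum of $m$ independent table entries.*

Proof: First consider the flat landscape. For $t<t'$ and any set $B$,

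$$
\mathrm{prob}\big(x^{t'}_B=x^t_B\big)\le E\max_uP_{t'}(x_B=u)\le\Big[E\sum_uP_{t'}(x_B=u)^2\Big]^{1/2}\le\rho^{|B|/2}.\tag{3}
$$

Now define an *ideal run*, in which every evaluation draws $m$ fresh table entries and returns their sum. The pairs of value and tie-breaking label are independent and identically distributed, whatever strings are submitted. The successive rankings therefore have the same law as on the flat landscape, and so do the models and the strings. Thus (3) holds in the ideal run.

Couple the real run to the ideal one by filling in each table entry when it is first needed, using the entry drawn at that moment in the ideal run. The two runs agree until some string repeats an earlier string on one of the sets $B_j$. By (3), the probability that this happens within $T$ evaluations is at most $m\binom T2\rho^{p/2}$. □

Revealing a random problem during the run is a standard device in black-box complexity (see Droste et al., 2006). Here it exposes a circularity. The algorithm will not concentrate its model until it has evidence, and it cannot obtain evidence until the model is concentrated.

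For example, take an NK landscape with $K/\log L\to\infty$. In polynomial time, the fitness values obtained by any rank-based drift-free EDA are asymptotically indistinguishable from those of random search.

The same argument works for problems with a single optimum and no other local optima.

**Theorem 2** *Let $L$ be divisible by 3. There is a distribution over fitness functions with the following properties.*

*(a) Each function has a unique optimum, and every other string has a strictly better neighbour. A hill-climber which flips one random bit at a time needs $O(L\log L)$ expected evaluations.*

*(b) A rank-based EDA which is drift-free with constant $\rho$ finds the optimum within $T$ evaluations with probability at most $2T\,2^{-L/3}+\frac12T^2\rho^{L/6}$.*

Proof: Let $n=L/3$, and split a string into three parts $(u,v,y)$ of length $n$. Choose a function $h:\{0,1\}^n\to\{0,1\}^n$ and a string $z\in\{0,1\}^n$, uniformly and independently. Write $A(\cdot,\cdot)$ for the number of sites at which two strings agree, and $|\cdot|$ for the number of ones. Define

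$$
f(u,v,y)=\begin{cases}2n+|u|+|v|&\text{if }y=z,\\ n+A(y,z)&\text{if }y\ne z\text{ and }v=h(u),\\ A(v,h(u))&\text{otherwise.}\end{cases}
$$

The three cases occupy disjoint ranges of fitness. In each case, a string which is $k$ bits away from completing that stage has at least $k$ improving flips. Each stage therefore takes at most $\sum_{k\le L}L/k$ expected steps, and (a) follows.

For (b), let the ideal run return $A(v^t,\eta^t)$ at evaluation $t$, where $\eta^t$ is a fresh uniform string. These values are independent binomial variables, whatever strings are submitted, so (3) holds. In the real run, set $h(u^t)=\eta^t$ whenever $u^t$ is new.

The runs agree, and the optimum is not sampled, until $u^t$ is a repeat, or $v^t=\eta^t$, or $y^t=z$. The ideal run is independent of $z$. Within $T$ evaluations these three events have probability at most $\frac12T^2\rho^{n/2}$, $T2^{-n}$ and $T2^{-n}$ respectively. □

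Both proofs use (1) only for $t\le T$, and they allow $\rho$ to depend on $L$. Theorem 2 therefore says how much diversity must be lost. Suppose that a rank-based EDA solves these problems in polynomial time with probability at least $1/2$. Then, over that time, (1) can hold only with $\rho\ge1-O(\log L/L)$. If the model is univariate, and its sites evolve independently and identically on the flat landscape, then $E\sigma_i^2$ must at some time fall to $O(\log L/L)$. This is within a logarithmic factor of its value at the customary margins $1/L$ and $1-1/L$.

Both theorems also hold for algorithms which see the fitness values, provided that (1) is assumed for the ideal run, in which the fitness is pure noise.

## 4 Case Study: UMDA on Block Problems

Theorem 1 would say little about drift if its problems were equally hard for ordinary EDAs. We now show that some of them are easy for algorithm 1.

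### 4.1 The scaling of the population size

A *block problem* is a function of the form (2) in which $B_1,\dots,B_m$ partition the sites and each $g_j$ takes only the values 0 and 1. It has *density* $\delta$ if each $g_j$ equals 1 on at least a fraction $\delta$ of its inputs. The optima are the strings with $f(x)=m$.

One-max is a block problem with density $1/2$, and so is any concatenation of parity functions. The needle problem is a single block with density $2^{-L}$, so a condition on the density is to be expected.

**Theorem 3** *For every $\delta\in(0,1)$ there is a constant $C$ with the following property. Take any block problem with $L\ge2$ sites, $m$ blocks and density $\delta$, and let*

$$
N\ge C\,(\sqrt m+\ln L)\ln L.\tag{4}
$$

*Then the probability that algorithm 1 samples no optimum in its first $G$ generations is at most*

$$
\frac1L+\frac{CN^2\ln L}{G}.
$$

The tables need not be random, the blocks may have any lengths, and the algorithm is not told where they are. For one-max, (4) is the condition of Witt (2019), although his bound on the time is better in that case.

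The proof is in appendix A, and the idea is as follows. Most analyses show that the parameters $\gamma_i$ do not drift. Here they do, so we follow instead the probability $q_j(\gamma)$ that block $j$ has the value 1. The *additive variance* of the block is

$$
W_j(\gamma)=\sum_{i\in B_j}\sigma_i^2\left(\frac{\partial q_j}{\partial\gamma_i}\right)^2 .\tag{5}
$$

Let $\gamma'$ be the next model. We prove that, until the run is nearly finished and outside a rare event,

$$
E\,q_j(\gamma')-q_j(\gamma)\ge\frac{W_j(\gamma)}{96\sqrt m},\qquad \mathrm{Var}\,q_j(\gamma')\le\frac{64}{N}\,E\,W_j(\gamma').\tag{6}
$$

Neither inequality has an error term, and neither depends on the length of the block.

When $W_j$ is tiny, selection has almost nothing to act on, but drift hardly changes $q_j$ either. The parameters wander while $q_j$ stays where it is. When $W_j$ becomes appreciable, selection and drift begin to act on $q_j$ together, and selection is the stronger if $N$ is large compared with $\sqrt m$. The variance incurred in one generation is paid for by the gain in the next. Since the model loses its diversity, $q_j$ is eventually forced toward 0 or 1, and with high probability it moves toward 1.

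The first inequality in (6) is a finite-population form of the inequality of Baum and Eagon (1967). It is also a relative of the response-to-selection equation (Mühlenbein, 1997). The comparison of gain with variance is in the spirit of the gambler's ruin model of Harik et al. (1999). That model treats each block as an intact unit, whereas UMDA breaks up every block in every generation.

### 4.2 Comparison with drift-free algorithms

**Theorem 4** *Let $L=p^2$ with $p\ge2$. Divide the sites into $p$ blocks of length $p$, and fill the tables $g_j$ with independent fair bits.*

*(a) For a suitable $N=\Theta(L^{1/4}\log L)$, algorithm 1 samples an optimum within $L$ evaluations with probability $1-O(L^{-1/4}\log^4L)$.*

*(b) Any rank-based EDA which is drift-free with constant $\rho$ samples an optimum within $\rho^{-\sqrt L/5}$ evaluations with probability at most $\sqrt L\,\rho^{\sqrt L/10}$.*

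*Here an optimum means a string of fitness $p$.*

Proof: By Hoeffding's inequality, the problem has density $1/3$ except with probability at most $p\exp(-2^p/18)$. Part (a) follows from theorem 3, with the smallest $N$ allowed by (4) and with $G=\lfloor L/2N\rfloor$.

A sum of $p$ fair bits equals $p$ with probability $2^{-p}\le\rho^p$. By theorem 1, the probability of success within $T$ evaluations is at most $T\rho^p+\frac12pT^2\rho^{p/2}$. For $T\le\rho^{-p/5}$ this is at most $p\rho^{p/10}$. □

Random search is drift-free and succeeds in time of order $2^{\sqrt L}$, so the exponent in (b) has the right order.

By proposition 1, each of three small changes takes algorithm 1 from at most $L$ evaluations to $2^{\Omega(\sqrt L)}$ on this problem, for every admissible choice of population size:

- imposing detailed balance;
- adding one imaginary count of each value at each site;
- restarting after a constant multiple of $N$ generations.

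The last of these also shows that a large polynomial population does not let UMDA solve the problem before drift sets in. It only lengthens the wait.

## 5 Conclusions and Future Work

It is natural to ask that an EDA should not concentrate its model without evidence. We have shown that, for rank-based algorithms, this requirement excludes efficient search on some problems which are easy for hill-climbing, and on some which are easy for UMDA itself. The obstacle is a lack of information, so no choice of model or learning rule can remove it. This bears on Shapiro's question about detailed balance for models which learn dependencies. Any rank-based implementation which is started from its uniform prior is subject to theorems 1 and 2.

His scaling law for one-max, on the other hand, reaches much further than the problem for which it was derived. Up to logarithmic factors, a population of the square root of the number of blocks suffices on every block problem of constant density.

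Drift remains harmful on the needle problem, and on one-max with a small population. The practical conclusion is that it should not be excluded altogether. An algorithm which shares its evaluations between a drift-free run and a run which is allowed to converge has the advantages of both, at the cost of a factor of two.

Several questions remain. The time bound in theorem 3 is probably not tight, and we expect that $N$ times a power of $\log L$ generations is enough. The proof needs disjoint blocks, two-valued tables and truncation at a fixed rank. It would be interesting to know how much UMDA gains over random search on NK landscapes with large $K$, where theorem 1 still applies. Finally, the hard problems used here have exponentially long descriptions. For problems with short descriptions, a comparable lower bound would presumably have to take account of the cost of learning the model.

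## A Proof of theorem 3

Write $\partial_i$ for $\partial/\partial\gamma_i$. The function $q_j$ is affine in each $\gamma_i$. Hence $\partial_iq_j$ does not depend on $\gamma_i$, we have $|\partial_iq_j|\le1$, and under the model $\mathrm{Cov}(g_j,x_i)=\sigma_i^2\partial_iq_j$.

We use the Efron–Stein inequality (Boucheron et al., 2013, theorem 3.1). It states that the variance of a function of independent variables is at most the sum, over the variables, of its expected conditional variance given all the others. For independent bits this reads

$$
\mathrm{Var}\,h\le\sum_i\sigma_i^2\,E(\nabla_ih)^2,\tag{7}
$$

where $\nabla_ih$ is the change in $h$ when bit $i$ goes from 0 to 1. Bessel's inequality and (7) give

$$
W_j\le q_j(1-q_j)\le\sum_{i\in B_j}\sigma_i^2 .\tag{8}
$$

In particular $W_j\le1/4$. Define

$$
H=\sum_{i=1}^L\sigma_i^2,\qquad V=\sum_{j=1}^mq_j(1-q_j),\qquad R=\sum_{j=1}^m(1-q_j).
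$$

These are the diversity of the model, the variance of the fitness, and the expected shortfall in fitness. By (8), $H\ge V$.

### A.1 The selected population

Give each sampled string the score $f(x)+U$, where $U$ is independent and uniform on $(0,1)$. Since $f$ takes integer values, ranking by score breaks ties at random. Let $\theta$ be the $(N+1)$th largest of the $2N$ scores. Given $\theta$, the selected strings, listed in the order of sampling, are independent draws from the model conditioned on a score above $\theta$.

Let $\beta$ be the probability that a fresh score exceeds $\theta$. It is distributed as the $(N+1)$th smallest of $2N$ uniform variables. For every model, Hoeffding's inequality therefore gives

$$
\mathrm{prob}\big(\beta\notin[1/3,2/3]\big)\le2e^{-N/9}.\tag{9}
$$

**Lemma 1** *Let $P$ be the law of $x_{B_j}$ under the model. Given $\theta$, the restrictions of the selected strings to $B_j$ are independent with law $Q=wP$, where $w=1+s_j(g_j-q_j)$ for some $s_j\ge0$. If $1/3\le\beta\le2/3$ and $V\ge8$, then*

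$$
\frac1{16\sqrt m}\le s_j\le3,\qquad\max w\le3,\qquad\max w\le4\min w.\tag{10}
$$

Proof: Hold $\theta$ fixed, and for a fresh string let $Z=\sum_{k\ne j}g_k+\lceil U-\theta\rceil$. The score exceeds $\theta$ exactly when $Z+g_j\ge1$, and $Z$ is independent of block $j$. So $w$ takes the value $w_1=\mathrm{prob}(Z\ge0)/\beta$ where $g_j=1$, and the value $w_0=\mathrm{prob}(Z\ge1)/\beta$ where $g_j=0$. Since $w$ has mean 1, it has the stated form, with

$$
s_j=\mathrm{prob}(Z=0)/\beta .
$$

Now assume the two conditions. Then $s_j\le w_1\le3$. From $w_0\le1\le w_1$ we get $\mathrm{prob}(Z\ge0)\ge1/3$ and $\mathrm{prob}(Z\le0)\ge1/3$. Up to an integer shift, $Z$ is a sum of $m$ independent Bernoulli variables, and its variance lies between 7 and $m/4$.

The law of such a sum is log-concave, and hence unimodal. So $\mathrm{prob}(Z=k)\le\mathrm{prob}(Z=0)$ holds either for all $k\ge0$ or for all $k\le0$. By Chebyshev's inequality, all but $1/6$ of the mass lies on at most $\sqrt{6m}+1\le4\sqrt m$ integers. Therefore

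$$
\tfrac13\le\tfrac16+4\sqrt m\;\mathrm{prob}(Z=0).
$$

With $\beta\le2/3$, this gives the lower bound on $s_j$.

A Bernoulli variable of variance $v$ has a characteristic function of modulus at most $\exp(-2v\sin^2(\xi/2))$. By Fourier inversion,

$$
\mathrm{prob}(Z=0)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-14\xi^2/\pi^2}\,d\xi\le\sqrt{\pi/56}<\tfrac14 .
$$

Hence $w_0/w_1=1-\mathrm{prob}(Z=0)/\mathrm{prob}(Z\ge0)\ge1/4$. □

### A.2 One block in one generation

Fix a block and drop the index $j$. Arrange the selected substrings as the $N$ rows of an array, with one column for each site of the block. The vector of column means is $\gamma'$. In this subsection $N\ge2$, the rows are independent with law $Q=wP$, and (10) holds. Note that

$$
E\gamma_i'-\gamma_i=s\,\mathrm{Cov}(g,x_i)=s\,\sigma_i^2\,\partial_iq.\tag{11}
$$

**Lemma 2** $\;E\,q(\gamma')\ge q(\gamma)+sW(\gamma)/6$.

Proof: A string can be drawn from the new model by copying each site from an independently and uniformly chosen row. Condition on these choices, but not on the array, and let $S_r$ be the set of sites copied from row $r$. The string then has law $\tilde Q=\prod_rQ_{S_r}$, where a subscript denotes a marginal.

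Let $D$ denote relative entropy, and take sums over the support of $P$. Since $P$ is a product measure, Jensen's inequality gives

$$
\sum_u\tilde Q(u)w(u)=\sum_uQ(u)\frac{\tilde Q(u)}{P(u)}\ge\exp\sum_rD(Q_{S_r}\|P_{S_r})\ge\exp\sum_iD(Q_i\|P_i).
$$

The last step uses the identity $D(Q_S\|P_S)=D(Q_S\|\prod_{i\in S}Q_i)+\sum_{i\in S}D(Q_i\|P_i)$.

We have $Q_i/P_i\le3$, and $y\ln y-y+1\ge(y-1)^2/6$ for $0\le y\le3$. With (11), this gives $D(Q_i\|P_i)\ge s^2\sigma_i^2(\partial_iq)^2/6$. Averaging over the choices of rows,

$$
1+s\,\big[E\,q(\gamma')-q(\gamma)\big]\ge e^{s^2W/6}\ge1+s^2W/6 .
$$

Subtract 1 and divide by $s$. □

**Lemma 3** *Let $\mathcal G$ be the information obtained by revealing any fixed set of entries of the array. Then*

$$
\mathrm{Var}\big(q(\gamma')\mid\mathcal G\big)\le\frac{64}N\,E\big[W(\gamma')\mid\mathcal G\big]\le\frac{16}N.\tag{12}
$$

*Revealing one more entry changes $E[q(\gamma')\mid\mathcal G]$ by at most $17/\sqrt N$.*

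Proof: Work conditionally on $\mathcal G$. The rows remain independent. The hidden part of a row has a law $Q'=w'P'$, where $P'$ is the product measure on the hidden sites and $\max w'\le4\min w'$. The perturbation argument of Holley and Stroock (1987), applied to (7), gives for any function $h$ of that part

$$
\mathrm{Var}_{Q'}h\le(\max w')\,\mathrm{Var}_{P'}h\le4\sum_{i\text{ hidden}}\sigma_i^2\,E_{Q'}(\nabla_ih)^2 .
$$

Changing an entry of column $i$ from 0 to 1 changes $q(\gamma')$ by exactly $\partial_iq(\gamma')/N$. Let $k_i$ be the number of hidden entries in that column. The Efron–Stein inequality over the rows now gives

$$
\mathrm{Var}\,q(\gamma')\le\frac4{N^2}\sum_ik_i\,\sigma_i^2\,E\big(\partial_iq(\gamma')\big)^2.\tag{13}
$$

The number of unordered pairs of rows which differ in column $i$ is $N^2\gamma_i'(1-\gamma_i')$. At least $k_i(N-1)/2\ge k_iN/4$ pairs contain a hidden entry of this column. Given all other entries of the array, a hidden entry takes each of its two values with probability at least $\sigma_i^2/4$. Therefore

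$$
E\big[\gamma_i'(1-\gamma_i')\mid\text{the other columns}\big]\ge\frac{k_i\sigma_i^2}{16N}.
$$

Since $\partial_iq(\gamma')$ depends only on the other columns, we can substitute this in (13). This proves the first inequality in (12), and the second follows from $W\le1/4$.

Now reveal one more entry. We may assume that both of its values are possible. Let $y$ be the rest of the hidden part of its row. For $c\in\{0,1\}$, let $Q^c$ be the law of $y$ when the entry is $c$. Let $h_c(y)$ be the expectation of $q(\gamma')$ given the entry and $y$.

The rows are independent, so $|h_1-h_0|\le1/N$. Each $Q^c$ has density between $1/4$ and $4$ with respect to the product measure, so $Q^1\le16Q^0$. Hence

$$
|E_{Q^1}h_0-E_{Q^0}h_0|\le\big[E_{Q^1}(h_0-E_{Q^0}h_0)^2\big]^{1/2}\le4\big[\mathrm{Var}_{Q^0}h_0\big]^{1/2}\le\frac{16}{\sqrt N}.
$$

The last step is (12), with the entry revealed to be 0. The two possible new conditional expectations thus differ by at most $17/\sqrt N$, and the old one lies between them. □

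### A.3 The whole run

Generation $t=0,1,\dots$ is sampled from the model $\gamma(t)$ and has threshold $\theta_t$. Let $\mathcal F_t$ consist of the history of the earlier generations together with $\theta_t$. Let $\tau$ be the first $t$ at which one of the following holds:

1. $\beta_t\notin[1/3,2/3]$;
2. $q_j(t)<\delta/2$ for some block $j$;
3. $V(t)<8$.

This is a stopping time for $(\mathcal F_t)$. For $t<\tau$, the three lemmas apply conditionally on $\mathcal F_t$. In particular, the expected gain of block $j$ satisfies

$$
d_j(t)\equiv E[q_j(t+1)\mid\mathcal F_t]-q_j(t)\ge\frac{s_jW_j(t)}6\ge\frac{W_j(t)}{96\sqrt m}.\tag{14}
$$

**The expected value of $\tau$.** Let $t<\tau$, condition on $\mathcal F_t$, and use primes for time $t+1$. Each $N\gamma_i'$ is binomial. For $i\in B_j$, equation (11) and the inequality between arithmetic and geometric means give

$$
E\,\gamma_i'(1-\gamma_i')\le\Big(1-\frac1N\Big)\sigma_i^2+s_j\sigma_i^2|\partial_iq_j|\le\Big(1-\frac1{2N}\Big)\sigma_i^2+\frac N2s_j^2\sigma_i^2(\partial_iq_j)^2 .
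$$

Put $d=\sum_jd_j$. By (10) and (14), $s_j^2W_j\le18d_j$. Summing over the sites,

$$
EH'-H\le-\frac H{2N}+9Nd,\qquad ER'-R=-d.
$$

Since $t<\tau$, we have $H\ge V\ge\max(8,\delta R/2)$, and so $1+H\ge\delta(1+R)/2$. Define

$$
\Psi=\ln(1+H)+\frac{18N}\delta\ln(1+R).
$$

By concavity of the logarithm,

$$
E\Psi'-\Psi\le-\frac H{2N(1+H)}+\frac{9Nd}{1+H}-\frac{18Nd}{\delta(1+R)}\le-\frac4{9N}.
$$

As $\Psi\ge0$, summing over $t<\tau$ gives

$$
E\tau\le\frac{9N}4\Psi(0)\le\frac{43}\delta N^2\ln(1+L).\tag{15}
$$

**The first condition is unlikely.** The event $\tau\ge t$ is decided before generation $t$ is sampled. By (9), the probability that condition 1 holds at time $\tau$ is at most

$$
2\,(1+E\tau)\,e^{-N/9}.\tag{16}
$$

**The second condition is unlikely.** Fix a block $j$, and put

$$
\epsilon=10^5\,\frac{\sqrt m}N+\frac{17}{\sqrt N}.
$$

Refine time as follows. In each generation $t<\tau$, start from $\mathcal F_t$ and reveal the entries of the array of block $j$ one by one. Then reveal the rest of $\mathcal F_{t+1}$.

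During generation $t$, let $X$ be the conditional expectation of $q_j(t+1)$. It starts at $q_j(t)+d_j(t)$, moves as a martingale, and ends at $q_j(t+1)$. By lemma 3 its steps within a generation have size at most $\epsilon$. Between generations it only moves upward. We stop $X$ at the end of generation $\tau-1$.

We claim that, from any refined stopping time, the conditional probability that $X$ ever falls by $\epsilon$ or more below its present value is at most $1/2$.

Suppose that the present time lies in generation $t$. Let $M$ be the running sum of the later martingale steps of $X$, and let

$$
A_n=\frac1{96\sqrt m}\sum_{u=t+1}^nW_j(u),\qquad n\ge t.
$$

By (14), at any moment of generation $n$ the change in $X$ since the present time is at least $M+A_n$.

For $y>0$, let $M^y$ be the martingale which follows $M$ only through the generations $n<\tau$ with $A_n\le y$. This condition is decided by $\mathcal F_n$. The sum of $W_j(n+1)$ over these generations is at most $96\sqrt m\,y+1/4$. By (12), the second moment of $M^y$ is therefore at most $(6144\sqrt m\,y+16)/N$ at all times.

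Suppose that $X$ falls by $\epsilon$ during generation $n$. Choose $k\ge0$ with $(2^k-1)\epsilon\le A_n<(2^{k+1}-1)\epsilon$. At that moment $M^y\le-2^k\epsilon$ for $y=2^{k+1}\epsilon$. By Kolmogorov's maximal inequality, the probability that this happens for some $k$ is at most

$$
\sum_{k\ge0}\frac{6144\sqrt m\;2^{k+1}\epsilon+16}{N\,4^k\epsilon^2}=\frac{24576\sqrt m}{N\epsilon}+\frac{64}{3N\epsilon^2}<\frac12 .
$$

This proves the claim.

Initially $X\ge\delta$. Apply the claim at the start, and again each time that a fall of at least $\epsilon$ is completed. Each completed fall has size at most $2\epsilon$. So at least $\lfloor\delta/4\epsilon\rfloor$ of them are needed to bring $X$ below $\delta/2$. Summing over the blocks, the probability that condition 2 holds at time $\tau$ is at most

$$
m\,2^{-\lfloor\delta/4\epsilon\rfloor}.\tag{17}
$$

**Sampling an optimum.** Let $\tau^*$ be the first time at which $V<8$ and every $q_j\ge\delta/2$. If neither condition 1 nor condition 2 holds at $\tau$, then $\tau^*\le\tau$. At time $\tau^*$,

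$$
\sum_j\ln q_j\ge-\sum_j\frac{1-q_j}{q_j}\ge-\frac{4V}{\delta^2}\ge-\frac{32}{\delta^2}.
$$

A sampled string is optimal with probability $\prod_jq_j$, and the event $\tau^*=t$ is decided before generation $t$ is sampled. So the probability that $\tau^*$ is finite and generation $\tau^*$ contains no optimum is at most

$$
\exp\big(-2Ne^{-32/\delta^2}\big).\tag{18}
$$

Condition (4) gives $N\ge C\ln^2L$ and $\epsilon\le(10^5/C+17/\sqrt C)/\ln L$. If $C$ is large enough in terms of $\delta$, then each of (16), (17) and (18) is at most $1/(3L)$. Outside these three events, an optimum is sampled no later than generation $\tau$. Finally, (15) and Markov's inequality give $\mathrm{prob}(\tau\ge G)\le CN^2\ln L/G$. □

## B Detailed balance UMDA on a flat landscape

Here we prove part (b) of proposition 1. Consider one site, with $\gamma=n/N$ and $0<n<N$. The algorithm proposes $\gamma'=n'/N$ with the binomial probability

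$$
\mathrm{Bin}(n'|n)=\binom N{n'}\gamma^{n'}(1-\gamma)^{N-n'},
$$

and accepts with probability $\min[1,\mathrm{Bin}(n|n')/\mathrm{Bin}(n'|n)]$. Proposals of 0 or $N$ are always rejected. Write $\sigma^2$ and $\sigma'^2$ for the variances at $\gamma$ and $\gamma'$.

For $0<n'<N$, put $\gamma=z+h$ and $\gamma'=z-h$. Then

$$
\frac{\mathrm{Bin}(n|n')}{\mathrm{Bin}(n'|n)}=\frac{\mathrm{Bin}(n|n)}{\mathrm{Bin}(n'|n')}\,e^{-NJ},\tag{19}
$$

where

$$
J=D(\gamma\|\gamma')-D(\gamma'\|\gamma)=4\sum_{k\ge1}\frac{h^{2k+1}}{2k+1}\big[z^{-2k}-(1-z)^{-2k}\big].
$$

Thus $J$ has the sign of $2h(1-2z)=\sigma^2-\sigma'^2$.

Next let $e_k=(1+1/k)^k$, which is increasing in $k$. A direct calculation gives

$$
\frac{\mathrm{Bin}(k+1|k+1)}{\mathrm{Bin}(k|k)}=\frac{e_k}{e_{N-k-1}}.\tag{20}
$$

So $\mathrm{Bin}(k|k)$, which is symmetric about $N/2$, decreases as $k$ approaches $N/2$. By (19), every proposal with $\sigma'^2\ge\sigma^2$ is accepted. The expected variance after the step is

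$$
\Big(1-\frac1N\Big)\sigma^2+E\big[(\sigma^2-\sigma'^2)\,\mathbf 1\{\text{rejected}\}\big],\tag{21}
$$

and every contribution to the second term is non-negative.

Let $c_1=\inf_{k\ge1}k\ln(e_{3k}/e_k)$. The terms are positive and tend to $1/3$, so $0<c_1\le1/3$. Suppose that $n\le N/4$, and put $\ell=n-n'$. For $0<\ell<n$, equations (19) and (20) bound the acceptance probability by

$$
\prod_{k=n-\ell}^{n-1}\frac{e_k}{e_{3k}}\le e^{-c_1\ell/n}.
$$

Hence every proposal with $\ell>0$ is rejected with probability at least $c_1\ell/2n$. Such a proposal has $\sigma^2-\sigma'^2\ge\ell/2N$.

The variable $\ell$ has mean zero, variance at least $3n/4$, and fourth moment at most $4n^2$. By Hölder's inequality,

$$
E\big[\max(\ell,0)^2\big]\ge\frac{(E|\ell|)^2}4\ge\frac{(E\ell^2)^3}{4E\ell^4}\ge\frac n{40}.
$$

The second term of (21) is therefore at least $c_2/N$, where $c_2=c_1/160$. By symmetry, the same holds for $n\ge3N/4$. In the remaining states, $\sigma^2\ge3/16>c_2$.

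In every state, then, (21) is at least $(1-2/N)\sigma^2+c_2/N$. Starting from $\sigma^2=1/4$, induction gives $E\sigma^2\ge c_2/2$ at all times. So (1) holds with $\rho=1-c_2$. □
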